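# SHARP LIMITS OF KERNEL PUNCTURING FOR LOCALIZED SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel puncturing keeps each entry of a Gram matrix with probability $\varepsilon$. For a rank-one signal $\sqrt n\mu v^{\mathsf T}$ in white Gaussian noise with $p/n\to c$, its performance is known when $\|v\|_\infty=o(n^{-1/4})$. This article determines what remains true without that assumption. For fixed $\varepsilon\in(0,1)$, we find the limits, in general random, of the dominant eigenvalue and of the alignment of its eigenvector with an arbitrary $v$. Above the phase transition, the known formulas hold in probability if and only if $\|v\|_\infty\to0$.

We then let $\varepsilon\to0$ after $n\to\infty$, with $\|\mu\|^2\sqrt{\varepsilon/c}\to\rho>1$. The dominant eigenvector keeps its squared alignment $1-1/\rho^2$ up to a sharp level of localization, beyond which it can fail at every signal strength. Localization also limits all other estimators: with the diagonal observed, the best alignment that can be guaranteed over the unit sphere tends to exactly $1-1/\rho$.

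*Index Terms*— Random matrix theory; kernel puncturing; localization; minimax estimation; PCA.

## 1. INTRODUCTION

Evaluating and storing an $n\times n$ kernel matrix is often the main cost of a spectral method. Zarrouk, Couillet, Chatelain and Le Bihan [1] proposed to evaluate only a random fraction $\varepsilon$ of its entries, and computed the resulting phase transition and eigenvector alignment.

Their analysis requires the unit signal vector $v$ to satisfy $\|v\|_\infty=o(n^{-1/4})$. The unpunctured problem needs no such condition, being rotation invariant. Remark 3 of [1] observes that a vector with two nonzero entries can prevent convergence. It leaves open where the formulas stop holding, what replaces them, and whether another estimator could do without the assumption.

Later analyses of punctured and sparsified kernels also concern delocalized signals [2, 3]. A sparse spike added to a sparse Wigner matrix still has a deterministic transition [4], and in dense Wigner noise localization changes the fluctuations of an outlier but not its limit [5]. Here the mask acts on the signal too. In matrix completion, spiky matrices are known to be hard to estimate [6], and rows with many observations are known to disrupt spectral methods [7, 8]. Those works bound the coherence of the signal. We compute the effect of lifting that bound. Specifically, this article:

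- gives the limiting eigenvalue and alignment for every $v$, and deduces the exact delocalization condition and the extreme positions of the phase transition;
- shows that, as $\varepsilon\to0$, the guarantee for the dominant eigenvector breaks down at $\|v\|_\infty^2\sim\varepsilon\sqrt{\log\log(1/\varepsilon)/(2\log(1/\varepsilon))}$;
- proves that, in the same limit, some estimator retains the performance of [1] at all signal strengths precisely when $\|v\|_\infty^2$ is constrained to be $o(\varepsilon)$, and finds the exact minimax alignment over the whole sphere.

The proofs use the determinant method for finite-rank perturbations [9] and the link between extreme eigenvalues and degrees of sparse graphs [10, 11]. The minimax bound combines a second moment argument, in the spirit of [12], with a change of measure for masked Wishart matrices. As in [13], these matrices are exposed one vertex at a time, but we do not compare them with matrices having independent entries.

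Section 2 sets up the model and Section 3 states the results. Section 4 applies them, Section 5 proves them, and Section 6 lists what remains open.

## 2. MODEL AND PROBLEM SETTING

Let
$$X=Z+\sqrt n\,\mu v^{\mathsf T}\in\mathbb R^{p\times n},\qquad S=\tfrac1pX^{\mathsf T}X\odot B .$$
Here $Z$ has independent $\mathcal N(0,1)$ entries, $v$ is a deterministic unit vector, $\|\mu\|^2\to\theta>0$ and $p/n\to c\in(0,\infty)$. The symmetric mask $B$ is independent of $Z$. It has independent Bernoulli entries of mean $\varepsilon\in(0,1)$ above the diagonal, and $B_{ii}=b\in\{0,1\}$. We realize it as the corner of one infinite array.

Write $\hat\lambda$ for the largest eigenvalue of $S$, $\hat v$ for an associated unit eigenvector, and $\hat\zeta=|\hat v^{\mathsf T}v|^2$. For $x>0$, set
$$G(x)=b+\frac{\varepsilon(1+x)}c+\frac\varepsilon x+\frac{1-\varepsilon}{1+x},\qquad \omega(x)=\frac c\varepsilon G'(x)=1-\frac c{x^2}-\frac{c(1-\varepsilon)}{\varepsilon(1+x)^2}.$$
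The increasing function $\omega$ has a unique zero $\Gamma>\sqrt c$, and $\Gamma\sim\sqrt{c/\varepsilon}$ as $\varepsilon\to0$. Theorem 3.2 of [1] states that, if $\|v\|_\infty=o(n^{-1/4})$, then
$$\hat\lambda\to G(\theta\vee\Gamma),\qquad \hat\zeta\to\frac{\theta}{1+\theta}\,\omega(\theta\vee\Gamma).\tag{1}$$

The model is invariant under permutations and sign changes of coordinates, so we may assume $v_1\ge v_2\ge\dots\ge0$. We say that $v$ has *profile* $w$ if $v_i\to w_i$ for each $i$. Every sequence has a subsequence with a profile, and $w=0$ means $\|v\|_\infty\to0$.

To study severe puncturing, define
$$\mathcal V(d)=\{v\in\mathbb R^n:\ \|v\|=1,\ \|v\|_\infty^2\le\varepsilon/d\},$$
where $d$ may depend on $\varepsilon$. For $d\le\varepsilon$ this is the whole sphere. As in [1], the limit $\varepsilon\to0$ is always taken after $n\to\infty$, with $c$ fixed. Random quantities converge in probability.

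## 3. MAIN RESULTS

### 3.1. Phase transition for an arbitrary signal

Given a profile $w$, put $r=1-\|w\|^2$ and $\alpha=\sqrt{1+\theta r}$. Take a Hilbert space with orthonormal basis $e_0,e_1,\dots,f_1,f_2,\dots$, identify $w$ with $\sum_{i\ge1}w_ie_i$, and let
$$\bar u=\sqrt\theta\,w+\alpha e_0,\qquad \bar v=w+\frac{\sqrt\theta\,r}{\alpha}e_0,$$
$$A=\bar u\bar u^{\mathsf T}+\frac\theta\varepsilon\sum_{i,j\ge1}(B_{ij}-\varepsilon)w_iw_je_ie_j^{\mathsf T}+\alpha\sqrt{\frac{\theta(1-\varepsilon)}\varepsilon}\sum_{i\ge1}w_i(e_if_i^{\mathsf T}+f_ie_i^{\mathsf T}).$$
The random operator $A$ is Hilbert–Schmidt and has nonnegative entries. It is irreducible on the span of $e_0$ and of those $e_i,f_i$ with $w_i>0$, and vanishes on the complement. Its largest eigenvalue, denoted $1+\Theta$, is therefore simple, with a unit eigenvector $\psi$ that is strictly positive on these coordinates.

**Theorem 3.1** (Isolated spectrum for every $v$). *If $v$ has profile $w$, then*
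$$\hat\lambda\to G(\Theta\vee\Gamma),\qquad \hat\zeta\to\langle\psi,\bar v\rangle^2\,\omega(\Theta\vee\Gamma).$$

Thus $\Theta$ is an effective signal-to-noise ratio, decided by the mask on the large coordinates of $v$. The limiting alignment is positive exactly when $\Theta>\Gamma$.

**Corollary 3.1.1** (Exact delocalization condition). *If $\|v\|_\infty\to0$, both limits in (1) hold. Conversely, if $\theta>\Gamma$ and both hold, then $\|v\|_\infty\to0$.*

**Corollary 3.1.2** (Extreme phase transitions). *Let*
$$\Gamma_-=\frac{\varepsilon(1+\Gamma)}{1+\varepsilon/\Gamma+b(1-\varepsilon)/(1+\Gamma)},\qquad \Gamma_+=\Gamma(1+\Gamma).$$
*Then $\Theta\le\Gamma$ almost surely for every profile if and only if $\theta\le\Gamma_-$. Likewise, $\Theta>\Gamma$ almost surely for every profile if and only if $\theta\ge\Gamma_+$.*

**Remark 1.** The equation $\omega(\Gamma)=0$ gives $\varepsilon^2(1+\Gamma)^2<c(1+\varepsilon/\Gamma)^2$, so $\Gamma_-<\sqrt c$. Puncturing can therefore reveal a localized signal below the threshold of the full kernel. Above $\Gamma_+$, a sparse signal survives even if the mask deletes every entry within its support.

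### 3.2. Breakdown of the dominant eigenvector

When $\varepsilon\to0$ and $\theta\sqrt{\varepsilon/c}\to\rho$, the alignment in (1) tends to $(1-\rho^{-2})_+$. Define
$$d_*=\sqrt{\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}.$$

**Theorem 3.2** (Sharp localization threshold). *Fix $\kappa>0$, let $d=\kappa d_*$, and let $\varepsilon\to0$.*

*(a) If $\kappa>1$ and $\theta\sqrt{\varepsilon/c}\to\rho\in(0,\infty)$, then*
$$\limsup_n\sup_{v\in\mathcal V(d)}\mathbb E\big|\hat\zeta-(1-\rho^{-2})_+\big|\to0 .$$

*(b) If $\kappa<1$ and $v\in\mathcal V(d)$ has $\lceil d/\varepsilon\rceil$ equal nonzero entries, then $\sup_{\theta>0}\lim_n\mathbb E\hat\zeta\to0$.*

### 3.3. Performance-complexity trade-off for all estimators

Consider all unit-vector estimators $\tilde v$ computed from $(S,B)$. They may be randomized and may know $c$, $\varepsilon$ and $\mu$. Set
$$\zeta_*(d)=\sup_{\tilde v}\ \inf_{v\in\mathcal V(d)}\mathbb E|\tilde v^{\mathsf T}v|^2 .$$
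The following statements hold for both the upper and the lower limit of $\zeta_*(d)$ in $n$.

**Theorem 3.3** (Minimax alignment). *Let $b=1$, fix $\rho>1$, set $\theta=\rho\sqrt{c/\varepsilon}$, and let $\varepsilon\to0$.*

*(a) If $d\to0$, in particular over the whole sphere, then $\zeta_*(d)\to1-1/\rho$.*

*(b) If $d>0$ is fixed, then $\zeta_*(d)\le1-e^{-3d/2}/(2\rho)+o(1)$.*

*(c) If $d\to\infty$, then $\zeta_*(d)\ge1-1/\rho^2-o(1)$.*

*The alignments in (a) and (c) are attained in polynomial time.*

By (b) and (c), the alignment $1-1/\rho^2$ can be guaranteed for every $\rho>1$ if and only if $d\to\infty$. The impossibility statements also hold for $b=0$, which reveals less.

## 4. APPLICATIONS

### 4.1. Kernel spectral clustering

Suppose that $k$ data points have means $\pm\sqrt{n/k}\,\mu$ and the others have mean zero. The analysis of [1] requires $k\gg\sqrt n$. By Corollary 3.1.1, $k\to\infty$ suffices.

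Under severe puncturing, the critical size is $d_*/\varepsilon$. For groups larger by any fixed factor, the dominant eigenvector has the usual alignment. For groups smaller by any fixed factor, it is nearly orthogonal to $v$, however far apart the means are.

### 4.2. Principal component analysis

Taking $\mu\sim\mathcal N(0,\theta I_p/p)$ makes the rows of $X$ independent samples with covariance $I_n+(n\theta/p)vv^{\mathsf T}$. Our results apply after conditioning on $\mu$, and the estimators below use $\mu$ only through $\theta$.

Fix a target $\delta\in(0,1)$ for the error $1-\mathbb E|\tilde v^{\mathsf T}v|^2$, and let $\theta\to\infty$. For a delocalized direction, the sampling rate $\varepsilon\sim c/(\theta^2\delta)$ suffices. For a guarantee over all directions, Theorem 3.3 shows that the critical rate is
$$\varepsilon\sim\frac{c}{\theta^2\delta^2}.$$
The extra factor $1/\delta$ has a simple source. One coordinate can hold energy $1-\delta$ while interacting with only a fraction $\varepsilon$ of the others. The remaining energy $\delta$ must then cross the phase transition by itself.

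## 5. PROOFS OF THE MAIN RESULTS

Let $\dot B$ equal $B-\varepsilon11^{\mathsf T}$ off the diagonal and $0$ on it, and let $D_x=\operatorname{diag}(x)$. Rotating $\mu$ onto the first axis gives
$$S=N+\tfrac1pD_uBD_u,\qquad N=\tfrac1pW^{\mathsf T}W\odot B,\qquad u=\sqrt n\|\mu\|v+g,$$
where $g\in\mathbb R^n$ and $W=[z_1,\dots,z_n]\in\mathbb R^{(p-1)\times n}$ are independent and standard Gaussian.

### 5.1. The noise matrix

We use the results of [1] only in the absence of signal (see also [2]). They state that the spectral distribution of $N$ converges to a law $\nu$ with right edge $G(\Gamma)$, and that $\lambda_{\max}(N)\to G(\Gamma)$. Moreover, with $\gamma(z)=\int(z-t)^{-1}\nu(dt)$,
$$[(z-N)^{-1}]_{ij}\to\gamma(z)\delta_{ij}\quad(z\notin\mathbb R),\qquad \gamma(G(x))=\frac{c}{\varepsilon(1+x)}\quad(x>\Gamma).\tag{2}$$

Since [1] only sketches its proofs, we check the upper bound on $\lambda_{\max}(N)$. Condition on $K_0=W^{\mathsf T}W/p$. Then $\dot N=N-\mathbb EN$ has independent entries of size $O(\sqrt{\log n/n})$ and bounded row variances. For such matrices, the comparison with the free model in [14] and Lehner's formula [15] give, for any fixed $M\succ0$,
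$$\lambda_{\max}(N)\le\lambda_{\max}\big(M^{-1}+\mathbb EN+\mathbb E[\dot NM\dot N]\big)+o(1).$$
Choose $M=\varepsilon^{-1}\big((1+\Gamma)(1/c+1/\Gamma)-K_0\big)^{-1}$. By the Marčenko–Pastur law and rotation invariance, its diagonal entries tend uniformly to $c/(\varepsilon(1+\Gamma))$. Hence $\mathbb E[\dot NM\dot N]=\frac{1-\varepsilon}{1+\Gamma}I+o(1)$ in norm. Since $\mathbb EN=\varepsilon K_0+(b-\varepsilon)I+o(1)$, the bound equals $G(\Gamma)+o(1)$.

### 5.2. Proof of Theorem 3.1

*Reduction to finite rank.* Choose $L_n\to\infty$ so slowly that $L_n=o(n)$ and $\sum_{i\le L_n}(v_i-w_i)^2\to0$. Let $x$ be $u/\sqrt n$ with its first $L_n$ entries set to zero. Then
$$\|x\|_\infty\to0,\qquad \|x\|\to\alpha,\qquad x^{\mathsf T}v\to\sqrt\theta\,r .$$
In a fourth moment of $\dot B$, only walks that repeat every edge contribute. Therefore
$$\mathbb E_B\operatorname{tr}(D_x\dot BD_x)^4\le2\sum_{i,j,l}x_i^4x_j^2x_l^2\le2\|x\|_\infty^2\|x\|^6,$$
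and $\|D_xBD_x-\varepsilon xx^{\mathsf T}\|\to0$.

Fix $L$. Let $U$ have as columns $x/\alpha$, the first $L$ coordinate vectors, and the vectors
$$\frac{\dot B_{i\cdot}\odot x}{\alpha\sqrt{\varepsilon(1-\varepsilon)}},\qquad i\le L.$$
They correspond to $e_0$, $e_i$ and $f_i$. Denote by $A_L$ and $\bar v_L$ the restrictions of $A$ and $\bar v$ to these basis vectors. As $\|x\|_\infty\to0$, Chebyshev's inequality gives $U^{\mathsf T}U\to I$ and $U^{\mathsf T}v\to\bar v_L$.

The rows and columns of $D_uBD_u/p$ with indices in $(L,L_n]$ have squared Frobenius norm at most $C\sum_{i>L}w_i^2+o(1)$. Using $B_{i\cdot}\odot x=\varepsilon x+\dot B_{i\cdot}\odot x$ in the first $L$ rows, we obtain
$$\Big\|S-N-\frac\varepsilon cUA_LU^{\mathsf T}\Big\|\le\eta_L+o(1),\qquad \lim_{L\to\infty}\eta_L=0.\tag{3}$$

*Isotropy.* Both $U$ and $N$ depend on $B$, which we handle by a sign symmetry. Fix a nonreal $z$ and put $R=(z-N)^{-1}-\gamma(z)I$. By (2), boundedness and exchangeability, $\max_{i,j}\mathbb E|R_{ij}|^2\to0$.

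Any two columns $y,y'$ of $[U,v]$ are functions of $(B,g)$. They are bounded entrywise by a vector $\xi$ that depends only on $g$ and has bounded norm. Multiplying the columns of $W$ by independent signs preserves the joint law and replaces $R$ by $DRD$, where $D$ is the diagonal matrix of signs.

The diagonal part of $y^{\mathsf T}DRDy'$ is at most $\sum_j\xi_j^2|R_{jj}|$ in modulus. The second moment over $D$ of the off-diagonal part is at most $2\sum_{i\ne j}\xi_i^2\xi_j^2|R_{ij}|^2$. Since $R$ is independent of $g$, both tend to zero. Thus
$$y^{\mathsf T}(z-N)^{-1}y'-\gamma(z)\,y^{\mathsf T}y'\to0.\tag{4}$$
We may now argue along almost surely convergent subsequences. By Vitali's theorem, (4) holds locally uniformly outside $(-\infty,G(\Gamma)]$.

*Eigenvalues.* Outside the spectrum of $N$, the eigenvalues of $N+\frac\varepsilon cUA_LU^{\mathsf T}$ are the zeros of
$$\det\Big(I-\frac\varepsilon cA_LU^{\mathsf T}(z-N)^{-1}U\Big).$$
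At $z=G(t)$ with $t>\Gamma$, this tends to $\det(I-A_L/(1+t))$. Apply Hurwitz's theorem, then let $L\to\infty$ in (3). As $S$ also has limiting spectral distribution $\nu$, we get
$$\lambda_j(S)\to G\big((\lambda_j(A)-1)\vee\Gamma\big),\qquad j=1,2.\tag{5}$$

*Eigenvector.* The Woodbury identity, (3) and (4) give, for nonreal $z$,
$$v^{\mathsf T}(z-S)^{-1}v\to\gamma(z)(1-\|\bar v\|^2)+\Big\langle\bar v,\Big(\frac1{\gamma(z)}-\frac\varepsilon cA\Big)^{-1}\bar v\Big\rangle .$$
So the spectral measure of $S$ at $v$ converges weakly. At $z=G(t)$, the last term equals $\frac c\varepsilon\langle\bar v,(1+t-A)^{-1}\bar v\rangle$.

If $\Theta>\Gamma$, the limit measure has an atom at $G(\Theta)$ of mass $\frac c\varepsilon G'(\Theta)\langle\psi,\bar v\rangle^2$. By (5), $\hat\lambda$ is the only eigenvalue near that point, so this mass is the limit of $\hat\zeta$. If $\Theta\le\Gamma$, the mass at $G(\Gamma)$ is at most
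$$\lim_{t\downarrow\Gamma}\frac c\varepsilon\,\frac{G(t)-G(\Gamma)}{t-\Gamma}=0,$$
and hence $\hat\zeta\to0$. ∎

### 5.3. Proofs of the corollaries

*Corollary 3.1.1.* If $w=0$, then $\Theta=\theta$ and $\psi=e_0$, which gives (1). Conversely, let $\theta>\Gamma$ and take a subsequence with $w\ne0$.

If $w_2>0$, positivity of $\psi$ shows that changing $B_{12}$ from $0$ to $1$ strictly increases $\Theta$. So $\Theta\ne\theta$ with positive probability, and the first limit in (1) fails.

If $w_2=0$, the first limit forces $\Theta=\theta$. The $e_0$ coordinate of $A\psi=(1+\theta)\psi$ then reads $\sqrt\theta w_1\langle\psi,e_0\rangle=\alpha\langle\psi,e_1\rangle$. Thus $\psi$ is a combination of $\bar u$ and $f_1$, and
$$\langle\psi,\bar v\rangle^2=\big(1-\langle\psi,f_1\rangle^2\big)\frac\theta{1+\theta}<\frac\theta{1+\theta}.$$
The second limit fails. ∎

*Corollary 3.1.2.* Put $\ell=1+\Gamma$ and $t=\theta\|w\|^2$, so that $\alpha^2=1+\theta-t$. When $\alpha^2<\ell$, a Schur complement shows that $\Theta\le\Gamma$ if and only if
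$$\theta D_w\Big[B+\frac{(1-\varepsilon)\alpha^2}{\ell}I+\frac{\varepsilon\alpha^2}{\ell-\alpha^2}11^{\mathsf T}\Big]D_w\preceq\varepsilon\ell I .\tag{6}$$

Let $\theta\le\Gamma_-$, so that $\theta<\Gamma$. Bounding the bracket by its largest possible entry, the left side has norm at most
$$(1-\varepsilon)t\Big(1+b\,\frac{1+\theta-t}{\ell}\Big)+\frac{\varepsilon\ell t}{\Gamma-\theta+t}.$$
This increases on $[0,\theta]$, and equals $\varepsilon\ell\theta/\Gamma_-$ at $t=\theta$. So (6) holds.

For any $\theta$, the value $\varepsilon\ell\theta/\Gamma_-$ is attained by $w=e_1$ when $b=1$. When $b=0$, it is approached by unit profiles with $k\to\infty$ equal entries, on the positive-probability event that all their pairs are observed. This proves the first equivalence.

Let $\theta\ge\Gamma_+$. If $\alpha^2\ge\ell$, then either $w=0$ and $\Theta=\theta>\Gamma$, or $w\ne0$ and $1+\Theta>\alpha^2\ge\ell$. If $\alpha^2<\ell$, the rank-one term in (6) has norm
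$$\varepsilon\alpha^2\,\frac{1+\theta-\alpha^2}{1+\Gamma-\alpha^2}\ge\frac{\varepsilon\theta}\Gamma\ge\varepsilon\ell ,$$
and the positive diagonal term makes (6) fail.

Finally, let $\theta<\Gamma_+$. Take a unit profile with $k$ equal entries, on the event that none of their pairs is observed. The left side of (6) has norm $\varepsilon\theta/\Gamma+O(1/k)$, which is less than $\varepsilon\ell$ for large $k$. ∎

### 5.4. Proof of Theorem 3.2

We use three known facts.

**(F1)** The centered adjacency matrix of an Erdős–Rényi graph with $k$ vertices and mean degree $1\ll d\ll\log k$ has largest eigenvalue $(1+o(1))\sqrt{\log k/\log((\log k)/d)}$ in probability [11]. For edge probability $\varepsilon$ and $d\asymp d_*$, this is $(1+o(1))d_*$.

**(F2)** The largest eigenvalue of a symmetric matrix with independent entries in $[-1,1]$ is sub-Gaussian about its median, with an absolute constant [16].

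**(F3)** For a symmetric matrix $M$ with independent centered entries and every integer $m\ge1$ [17, Theorem 4.8],
$$(\mathbb E\operatorname{tr}M^{2m})^{\frac1{2m}}\le2\Big(\sum_i\Big(\sum_j\mathbb EM_{ij}^2\Big)^m\Big)^{\frac1{2m}}+C\sqrt m\Big(\sum_{i,j}\|M_{ij}\|_\infty^{2m}\Big)^{\frac1{2m}}.$$

Let $w$ be a profile with $w_1^2\le\varepsilon/d$. Put $k=d/\varepsilon$ and $x_i=kw_i^2$, so that $x_i\le1$ and $\sum_ix_i\le k$. Let $M_{ij}=\sqrt{x_ix_j}\,\dot B_{ij}$.

**Lemma 5.1.** *The following hold uniformly in $w$ as $\varepsilon\to0$.*

*(i) Let $1\le d\le\log(1/\varepsilon)$. The restriction of $M$ to any deterministic symmetric set of entries with $x_ix_j\le1/\log k$ has expected norm $O(\sqrt d)$.*

*(ii) If $d\asymp d_*$, then $\lambda_{\max}(M)\le(1+o(1))d_*$ with probability tending to one.*

*Proof.* For (i), apply (F3) to finite truncations with $m=\lceil\log k\rceil$. The two sums are at most $kd^m$ and $k^2(\log k)^{1-m}$.

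For (ii), part (i) allows us to restrict $M$ to $I=\{i:x_i>1/\log k\}$, which has at most $k\log k$ elements. Form a random set $J$ by including each $i\in I$ independently with probability $x_i$. Let $\Lambda(J)$ be the largest eigenvalue of $\dot B$ restricted to $J$. For a unit vector $y\in\mathbb R^I$, put $y_i'=1_{i\in J}\,y_i/\sqrt{x_i}$. Since $\dot B$ has zero diagonal,
$$y^{\mathsf T}My=\mathbb E_J\,y'^{\mathsf T}\dot By'\le\mathbb E_J\big[\Lambda(J)\|y'\|^2\big]=\sum_iy_i^2\,\mathbb E_J\Lambda(J\cup\{i\}).$$
Partition $I$ into $O(\log k)$ sets $I_a$ of size at most $k$. By interlacing,
$$\lambda_{\max}(M_I)\le\mathbb E_J\max_a\Lambda(J\cup I_a).$$
The event $|J|>2k$ has probability at most $e^{-k/3}$ and contributes $o(1)$. Otherwise each $J\cup I_a$ has at most $3k$ elements. By (F1) and (F2),
$$\mathbb E\lambda_{\max}(M_I)\le(1+o(1))d_*+O(\sqrt{\log\log k})=(1+o(1))d_*.$$
Applying (F2) to $M_I$ concludes. ∎

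By Theorem 3.1 and extraction of subsequences, it suffices to estimate $A$ uniformly over these profiles. Let $v_0=w+\sqrt r\,e_0$, a unit vector. Both $\bar u/\sqrt\theta$ and $\bar v$ are within $\theta^{-1/2}$ of $v_0$. For $\theta,d\ge1$, the definition of $A$ gives
$$\Big\|\frac A\theta-v_0v_0^{\mathsf T}-\frac Md\Big\|\le C\big(\theta^{-1/2}+d^{-1/2}\big),\qquad \mathbb E\Big\|\frac Mdv_0\Big\|^2\le\frac1\varepsilon\sum_{i,j}w_i^2w_j^4\le\frac1d.\tag{7}$$
When $\theta,d\to\infty$, the operator $A/\theta$ is thus within $o(1)$ of the direct sum of $v_0v_0^{\mathsf T}$ and the compression of $M/d$ to $v_0^\perp$.

If $\kappa>1$, Lemma 5.1 bounds the second summand above by $1/\kappa+o(1)<1$. Hence $\Theta/\theta\to1$ and $\langle\psi,\bar v\rangle^2\to1$, which proves (a).

In case (b), (F1) gives $\lambda_{\max}(M/d)\to1/\kappa>1$. Hence $\langle\psi,\bar v\rangle\to0$, uniformly in $\theta\ge\varepsilon^{-1/4}$. For smaller $\theta$, we have $\lambda_{\max}(A)\le C(1+\theta)=o(\Gamma)$ with probability tending to one, and the limiting alignment is then zero. ∎

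### 5.5. Estimators for Theorem 3.3

The estimators are equivariant under permutations and sign changes, up to a global sign. We may therefore assume again that $v\ge0$ has a profile $w$.

*Large coordinates.* Uniformly in $i$, $S_{ii}=1+\theta v_i^2/c+o(1)$. Draw $\tau$ uniformly in $[\varepsilon^2,2\varepsilon^2]$ and let
$$H=\{i:\ c(S_{ii}-1)/\theta>\tau\}.$$
For almost every $\tau$, this equals the fixed finite set $\{i:w_i^2>\tau\}$ with probability tending to one. For distinct $i,j\in H$,
$$T_{ij}:=\sum_{l\notin H}S_{il}S_{jl}=\frac{u_iu_j}{p^2}\sum_{l\notin H}B_{il}B_{jl}u_l^2+o(1).$$
Indeed, each remaining term is linear in $z_i$ or $z_j$, with an independent coefficient vector of norm $O(n^{-1/2})$. The last sum exceeds $\varepsilon^2n/2$ with probability tending to one, so $T_{ij}$ has the sign of $v_iv_j$.

Pick $i_0$ uniformly in $H$. Set $\hat w_i=\operatorname{sgn}(T_{ii_0})\sqrt{c(S_{ii}-1)/\theta}$ on $H$, and $\hat w_i=0$ elsewhere. Then $\|\hat w-v_H\|\to0$.

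*Part (c).* We may assume $d\le\log(1/\varepsilon)$, since $\mathcal V(d)$ decreases with $d$. Replace the $H\times H$ block of $S$ by $I+\frac{\varepsilon\theta}c\hat w\hat w^{\mathsf T}$, and return the dominant eigenvector. The proof of Theorem 3.1 applies, with $B_{ij}$ replaced by $\varepsilon$ on $H\times H$ in the definition of $A$.

The remaining entries of $M$ have $x_ix_j\le2\varepsilon d\le1/\log k$. By Lemma 5.1(i), $\|M\|/d\to0$. Then (7) gives the alignment $1-\rho^{-2}-o(1)$.

*Part (a).* Let $\hat x$ be the dominant eigenvector of the submatrix of $S$ indexed by $H^c$. If $H\ne\emptyset$, choose its sign so that $\sum_{l\notin H}S_{i_0l}\hat x_l\ge0$. Put $\hat r=(1-\|\hat w\|^2)_+$ and $q(t)=(1-(\rho t)^{-2})_+$, with $q(0)=0$. Return the normalization of
$$\hat w+\sqrt{\hat r\,q(\hat r)}\ \hat x .$$
By extraction, assume that $\lim_n\|v_{H^c}\|^2$ tends to some $r_0$ as $\varepsilon\to0$. If $\rho r_0\le1$, the second term vanishes in the limit, and the alignment tends to $1-r_0\ge1-1/\rho$.

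Let $\rho r_0>1$. The submatrix is an instance of the model whose normalized signal has squared entries $O(\varepsilon^2)$. Theorem 3.2(a) gives $|\hat x^{\mathsf T}v|^2\to r_0q(r_0)$.

It remains to check the sign. Before its sign is chosen, $\hat x$ is independent of $z_{i_0}$ and of row $i_0$ of $B$. Thus
$$\sum_lS_{i_0l}\hat x_l=\frac{u_{i_0}}p\sum_lB_{i_0l}u_l\hat x_l+o(1).$$
Divided by $\sqrt n$, the last sum has conditional mean $\varepsilon(\sqrt\theta\,\hat x^{\mathsf T}v+O(1))$ and variance at most $2\theta\varepsilon^3+o(1)$. The chosen sign is therefore correct with probability tending to one as $\varepsilon\to0$. The alignment tends to
$$1-r_0+r_0q(r_0)=1-\frac1{\rho^2r_0}\ge1-\frac1\rho .\qquad∎$$

### 5.6. A change of measure for masked Wishart matrices

For $a\in\mathbb R^n$, let $\mathbb Q_a$ be the law of $\big(B,(W^{\mathsf T}W+aa^{\mathsf T})\odot B\big)$, with $b=1$.

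**Lemma 5.2.** *Fix $s,\eta>0$, and let $\varepsilon$ be small enough in terms of $c,s,\eta$. Uniformly over events $\mathcal E$ and vectors $a$ with $\|a\|^2\le sn\sqrt{c/\varepsilon}$ and $\|a\|_\infty\le\log n$,*
$$\mathbb Q_a(\mathcal E)\le e^{n(s^2/4+\eta)}\,\mathbb Q_0(\mathcal E)+o(1)\qquad(n\to\infty).$$

*Proof.* We construct, column by column, a matrix $\tilde W=[\tilde z_1,\dots,\tilde z_n]$ such that
$$\tilde W^{\mathsf T}\tilde W\odot B=(W^{\mathsf T}W+aa^{\mathsf T})\odot B,\tag{8}$$
and then bound its density. Constants $C$ depend only on $c$ and $s$.

*The construction.* At step $i$, let $J_i=\{j<i:B_{ij}=1\}$. Let $V,\tilde V$ consist of the columns of $W,\tilde W$ in $J_i$, and let $\Sigma,\tilde\Sigma$ be their Gram matrices. We stop before the step unless
$$|J_i|\le2\varepsilon n,\qquad \|\Sigma/p-I\|\le\varepsilon^{1/4},\qquad \|\tilde V-V\|_F^2\le p\sqrt\varepsilon .\tag{9}$$

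The matrices $F=V\Sigma^{-1/2}$ and $\tilde F=\tilde V\tilde\Sigma^{-1/2}$ have orthonormal columns. Let $O$ be the orthogonal matrix that maps $F$ to $\tilde F$ and acts on the complement by the rotation through the principal angles. Then $\|O-I\|_F\le\sqrt2\|\tilde F-F\|_F$. Define
$$E=\tilde\Sigma^{-1/2}\Sigma^{1/2}-I,\qquad h=a_i\tilde\Sigma^{-1/2}a_{J_i},\qquad t_i=a_i^2\|a_{J_i}\|^2/p .$$
Square roots and inverses are Lipschitz in Frobenius norm on well-conditioned matrices. So (9) gives
$$\|E\|_F^2+\|O-I\|_F^2\le C\sqrt\varepsilon,\qquad \|h\|^2\le(1+C\varepsilon^{1/4})t_i .\tag{10}$$

Write $z_i=F\xi+z^\perp$, with $z^\perp$ orthogonal to the range of $F$, and let $Q=\|z^\perp\|^2$. Given $B$ and the earlier columns, $\xi$, $Q$ and the direction of $z^\perp$ are independent. Moreover $\xi$ is standard Gaussian, and $Q$ is chi-square with $p_i=p-1-|J_i|$ degrees of freedom. Set
$$\tilde\xi=(I+E)\xi+h,\qquad D=a_i^2+\|\xi\|^2-\|\tilde\xi\|^2,\qquad \tilde z_i=O\Big(F\tilde\xi+\sqrt{1+D/Q}\;z^\perp\Big).$$
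We stop without completing the step unless
$$Q\ge p/2,\qquad |D|\le\sqrt{\varepsilon n},\qquad \Delta_i:=\|\tilde z_i-z_i\|^2\le\log^3n .\tag{11}$$
By construction, $\tilde V^{\mathsf T}\tilde z_i=V^{\mathsf T}z_i+a_ia_{J_i}$ and $\|\tilde z_i\|^2=\|z_i\|^2+a_i^2$. So (8) holds if all steps are completed.

*All steps are completed with probability $1-o(1)$.* For fixed $\varepsilon$ we have $t_i=O(\log^2n)$. By Chebyshev's inequality,
$$\sum_it_i\le\frac{\varepsilon\|a\|^4}{2p}+o(n)\le\frac{ns^2}2+o(n).\tag{12}$$
Under (9), $|\operatorname{tr}E|\le\sqrt{|J_i|}\,\|E\|_F\le C\varepsilon^{3/4}\sqrt n$. Also, when the first two conditions of (11) hold,
$$\Delta_i\le C\big(1+\|h\|^2+\|E\xi\|^2+\|(O-I)z_i\|^2\big).\tag{13}$$
By (10) and the tail bounds for Gaussian quadratic forms, (11) therefore fails with conditional probability $o(1/n)$.

The right side of (13) has conditional mean at most $C(1+t_i)$ and bounded conditional variance. With (12), this shows that the sum of the $\Delta_i$ over completed steps is at most $Cn$ with probability $1-o(1)$.

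The variables $\Delta_j$, $j<i$, are independent of $J_i$ and bounded by $\log^3n$. By Hoeffding's inequality, simultaneously for all steps reached,
$$\|\tilde V-V\|_F^2=\sum_{j\in J_i}\Delta_j\le\varepsilon\sum_{j<i}\Delta_j+n^{2/3}\le C\varepsilon n<p\sqrt\varepsilon .$$
The first two conditions of (9) fail with exponentially small probability. This proves the claim.

*The density.* Given $B$, the map $W\mapsto\tilde W$ is triangular and injective. Up to the rotation $O$, step $i$ keeps the direction of $z^\perp$ and sends $(\xi,Q)$ to $(\tilde\xi,Q+D)$, with Jacobian $\det(I+E)$. On the event of completion, the density of $\tilde W$ with respect to the standard Gaussian law is therefore $\exp\sum_iL_i$, where
$$L_i=\frac{\|\tilde\xi\|^2-\|\xi\|^2}2-\log\det(I+E)+\frac D2-\Big(\frac{p_i}2-1\Big)\log\Big(1+\frac DQ\Big).$$
The first two terms have conditional mean
$$\tfrac12\|h\|^2+\tfrac12\|E\|_F^2+\operatorname{tr}E-\log\det(I+E)\le\tfrac12\|h\|^2+C\sqrt\varepsilon,$$
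and conditional variance $O(\log^2n)$. Under (11), the last two terms are at most
$$\frac D2\Big(1-\frac{p_i-2}Q\Big)+C\varepsilon .$$
The first summand here has conditional mean zero and bounded variance, because $D$ is independent of $Q$ and $\mathbb E[1/Q]=1/(p_i-2)$.

The centered terms sum to a martingale of size $o(n)$. By (10) and (12), with probability $1-o(1)$,
$$\sum_iL_i\le n\big(s^2/4+C\varepsilon^{1/4}\big).$$
Together with (8), this proves the lemma. ∎

### 5.7. Impossibility in Theorem 3.3

Fix $s\in(0,1)$, and put $r=s/\rho$ and $k=\lceil d/\varepsilon\rceil$. Draw $v$ as
$$v_i=\sqrt{(1-r)/k}\quad(i\le k),\qquad v_j=y_j\sqrt{r/(n-k)}\quad(j>k),$$
where the sign vector $y$ has the uniform law $\pi$. Then $v\in\mathcal V(d)$ for large $n$, and it suffices to bound the average alignment of deterministic estimators.

Let $a$ be $u$ with its first $k$ entries set to zero, and let $Y=(W^{\mathsf T}W+aa^{\mathsf T})\odot B$. Let $J$ be the set of $j>k$ that the mask joins to one of the first $k$ indices, so that $|J|/n\to1-(1-\varepsilon)^k$. The matrix $pS-Y$ is determined by $(B,g,y_J)$. Every estimator is thus a function of $(Y,B,g,y_J)$.

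Let $\mathbb P_0$ be the law obtained by using $Y=W^{\mathsf T}W\odot B$ instead. We have $\|a\|^2/n\to1+s\sqrt{c/\varepsilon}$. Apply Lemma 5.2 conditionally on $(y,g)$, with $s$ slightly enlarged. For every $\eta>0$ and all small $\varepsilon$, we get
$$\mathbb P(\mathcal E)\le e^{n(s^2/4+\eta)}\,\mathbb P_0(\mathcal E)+o(1)\tag{14}$$
for all events $\mathcal E$ determined by $(Y,B,g,y)$.

*Part (b).* Let $I=\{j>k\}\setminus J$, and let $\hat x$ be the normalized restriction of the estimator $\tilde v$ to $I$. Under $\mathbb P_0$ and given $B$, the signs $y_I$ are independent of $\hat x$. Hence
$$\mathbb P_0\big(|\hat x^{\mathsf T}y|^2\ge qn\big)\le2e^{-qn/2}.$$
For $q=s^2/2+3\eta$, (14) shows that this event has probability $o(1)$ under $\mathbb P$. Outside it, the Cauchy–Schwarz inequality gives
$$|\tilde v^{\mathsf T}v|^2\le1-\|v_I\|^2+|\hat x^{\mathsf T}v|^2\le1-r(1-\varepsilon)^k+rq+o(1).$$
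Take $s=e^{-d/2}$, then let $\varepsilon\to0$ and $\eta\to0$.

*Part (a).* Now $k\varepsilon\to0$. We may restrict to masks with $|J|\le\eta n$ and $\|\dot B\|=O(\sqrt n)$. Put $\beta=\theta r/p$ and
$$T(y)=\beta\sum_{k<i<j}y_iy_jY_{ij},\qquad \mathcal L=\{y:\ T(y)\ge n(s^2/2-\eta)\}.$$
Under $\mathbb P$, the term $aa^{\mathsf T}$ contributes $ns^2/2+o(n)$ to $T(y)$. The noise contribution is centered with variance $O(n)$. So $y\in\mathcal L$ with probability $1-o(1)$.

Fix two sign vectors $y,y'$ and let $R=y^{\mathsf T}y'/n$. Let $\Phi$ be the matrix $B\odot(yy^{\mathsf T}+y'y'^{\mathsf T})$ on the indices above $k$, with its diagonal removed. Uniformly in $y,y'$,
$$\|\beta\Phi\|\le C\sqrt\varepsilon,\qquad \|\Phi\|_F^2=2\varepsilon n^2(1+R^2)+o(n^2).$$
Since $\operatorname{tr}\Phi=0$, for small $\varepsilon$ we obtain
$$\mathbb E_0\big[e^{T(y)+T(y')}\mid B\big]=\det(I-\beta\Phi)^{-(p-1)/2}\le e^{n(s^2(1+R^2)/2+\eta)} .$$
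By Markov's inequality,
$$\mathbb P_0(y,y'\in\mathcal L\mid B)\le e^{n(-s^2/2+s^2R^2/2+3\eta)}.$$
Each of the at most $n+1$ values of $R$ has $\pi^{\otimes2}$-probability at most $e^{-nR^2/2}$. Therefore, for every $q>0$,
$$\mathbb E_0\,\pi^{\otimes2}\big(y,y'\in\mathcal L,\ R^2\ge q^2/2\big)\le(n+1)\,e^{n(-s^2/2-(1-s^2)q^2/4+3\eta)}.\tag{15}$$

For a unit vector $x$, let $\mathcal C_x=\{y:|x^{\mathsf T}y|^2\ge qn\}$. Two independent draws from any law on $\mathcal C_x$ satisfy $\mathbb ER^2=\|\mathbb Eyy^{\mathsf T}\|_F^2/n^2\ge q^2$. They thus have $R^2\ge q^2/2$ with probability at least $q^2/2$. It follows that
$$\sup_x\pi(\mathcal L\cap\mathcal C_x)^2\le\frac2{q^2}\,\pi^{\otimes2}\big(y,y'\in\mathcal L,\ R^2\ge q^2/2\big).$$

Let $\hat x$ be the normalized restriction of $\tilde v$ to the indices above $k$. Given $(Y,B,g)$, it takes at most $2^{|J|}$ values. Under $\mathbb P_0$, $y$ is independent of $(Y,B,g)$. A union bound, Jensen's inequality and (15) give, for large $n$,
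$$\mathbb P_0(y\in\mathcal L\cap\mathcal C_{\hat x})\le e^{n(-s^2/4-(1-s^2)q^2/8+3\eta)}.$$
Choose $\eta<(1-s^2)q^2/32$. By (14), $\mathbb P(y\in\mathcal C_{\hat x})\to0$. The Cauchy–Schwarz inequality then yields
$$\limsup_n\zeta_*(d)\le1-r+rq$$
for all small $\varepsilon$. Letting $q\to0$ and $s\to1$ gives the bound $1-1/\rho$, which matches Section 5.5. ∎

## 6. CONCLUSION AND DISCUSSION

The delocalization assumption of [1] can be relaxed to $\|v\|_\infty\to0$ and, above the phase transition, no further. Under severe puncturing, two distinct obstacles appear. The dominant eigenvector breaks down at $\|v\|_\infty^2\sim\varepsilon/d_*$, and correcting a bounded block of the kernel repairs this. At $\|v\|_\infty^2\asymp\varepsilon$ information is lost, and over the whole sphere the optimal error is $1/\rho$ rather than the $1/\rho^2$ of [1].

We have not determined the exact minimax alignment for fixed $d$ or fixed $\varepsilon$, nor shown that the alignment in Theorem 3.3(c) is optimal. Our proofs also do not cover a sampling rate that vanishes at a prescribed speed in $n$.

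## 7. REFERENCES

[1] T. Zarrouk, R. Couillet, F. Chatelain, and N. Le Bihan, "Performance-complexity trade-off in large dimensional statistics," in *IEEE MLSP*, 2020.

[2] R. Couillet, F. Chatelain, and N. Le Bihan, "Two-way kernel matrix puncturing: towards resource-efficient PCA and spectral clustering," in *ICML*, 2021.

[3] Z. Liao, R. Couillet, and M. W. Mahoney, "Sparse quantized spectral clustering," in *ICLR*, 2021.

[4] I. Dumitriu, JD Flynn, and Z. Wang, "BBP phase transition for a doubly sparse deformed model," arXiv:2603.04832, 2026.

[5] M. Capitaine, C. Donati-Martin, and D. Féral, "The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations," *Annals of Probability*, vol. 37, 2009.

[6] S. Negahban and M. J. Wainwright, "Restricted strong convexity and weighted matrix completion: optimal bounds with noise," *Journal of Machine Learning Research*, vol. 13, 2012.

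[7] R. H. Keshavan, A. Montanari, and S. Oh, "Matrix completion from a few entries," *IEEE Transactions on Information Theory*, vol. 56, 2010.

[8] C. Bordenave, S. Coste, and R. R. Nadakuditi, "Detection thresholds in very sparse matrix completion," arXiv:2005.06062, 2020.

[9] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Advances in Mathematics*, vol. 227, 2011.

[10] M. Krivelevich and B. Sudakov, "The largest eigenvalue of sparse random graphs," *Combinatorics, Probability and Computing*, vol. 12, 2003.

[11] F. Benaych-Georges, C. Bordenave, and A. Knowles, "Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs," *Annals of Probability*, vol. 47, 2019.

[12] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Transactions on Information Theory*, vol. 64, 2018.

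[13] M. Brennan, G. Bresler, and B. Huang, "De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions," arXiv:2103.14011, 2021.

[14] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geometric and Functional Analysis*, vol. 34, 2024.

[15] F. Lehner, "Computing norms of free operators with matrix coefficients," *American Journal of Mathematics*, vol. 121, 1999.

[16] N. Alon, M. Krivelevich, and V. H. Vu, "On the concentration of eigenvalues of random symmetric matrices," *Israel Journal of Mathematics*, vol. 131, 2002.

[17] R. Latała, R. van Handel, and P. Youssef, "The dimension-free structure of nonhomogeneous random matrices," *Inventiones Mathematicae*, vol. 214, 2018.
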